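# How Many Classes Can Structured Sparse Coding Tell Apart?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding over a dictionary partitioned into classes is a standard tool for classification. Its guarantees usually require the code to be supported on the correct class, although a correct decision only requires that class to win. We ask how many classes can be present before it stops winning, and which penalty allows the most. We answer both questions for the random model that Suo et al. use to test structured dictionary learning, in which every class may span the whole space. In dimension $M$, the best norm on the groups handles $e^{(R_{\max}+o(1))M}$ classes, where $R_{\max}$ is an explicit relative entropy. Above this rate, the correct class receives exactly zero coefficients under every norm. We also find the exact rate of the Hierarchical Lasso. Suitably weighted, it strictly beats the Group Lasso whenever signals are sparse within their class. With fixed weights and a nonzero $\ell_1$ term, it handles at most polynomially many classes.

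## I. Introduction

Many recognition systems represent a test signal with atoms from several classes and read the label from the coefficients. Two kinds of regularization are common:

*(i)* The $\ell_1$-norm, which ignores the labels of the atoms. It underlies sparse representation-based classification (SRC) [2].

*(ii)* A sum of norms over the classes. Examples are the Group Lasso [3] and the Hierarchical Lasso (HiLasso) [4], which mixes the $\ell_2$- and $\ell_1$-norms. Suo et al. [1] build Hierarchical Dictionary Learning (HiDL) on the latter.

We compare these choices by the number of classes they can distinguish.

### A. Guarantees Based on Support Recovery

Most analyses give conditions under which all coefficients outside the correct blocks vanish [3]–[5]. The condition in [1] is of this type. It assumes disjoint class subspaces, and it is typically stricter for HiLasso than for the $\ell_1$-norm.

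The synthetic experiment of [1, Sec. IV.B] lies outside this theory. Each class has 50 random atoms in $\mathbb R^{20}$, so all class subspaces coincide. Structured penalties are nevertheless reported to give the most discriminative codes there.

### B. Guarantees Beyond Support Recovery

Weaver and Saito [6] argued that the success of SRC does not rest on exact sparse recovery. Shen et al. [7] proved consistency of a screening variant when each class subspace meets the span of the others only at zero. Schnass and Vandergheynst [8] classify by norms of correlations, and match the norm to the coefficient model. Nokleby et al. [9] introduced the classification capacity of random subspaces and bounded it for unrestricted classifiers. To our knowledge, the corresponding capacity of group-structured convex coding has not been determined.

### C. Contributions and Paper Structure

- We find the largest exponential growth rate of the number of classes over all group norms, and a norm that attains it.
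- We find the exact threshold for each member of a family of penalties containing HiLasso. Below it, the SRC residual rule is correct. No subspace assumption is made, and noise is allowed.
- We show that HiLasso can beat the Group Lasso in rate by an arbitrarily large factor. For sparse signals in strong noise, it approaches the limit for arbitrary classifiers.

Section II sets up the model. Section III proves the thresholds, Section IV compares the penalties, and Section V concludes.

### D. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B$ for the Euclidean unit ball, $\omega_*$ for the dual of a norm $\omega$, and $\gamma=N(0,1)$. Limits are as $M\to\infty$, and "w.h.p." means with probability tending to one. For random quantities, $o(\cdot)$ and $O(\cdot)$ are in probability. The letter $L$ denotes a constant that may change between occurrences. It may depend on the model, the rate and the profile defined below, but not on $M$ or on the small parameters $t$ and $\varepsilon$.

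## II. Structured Coding with Many Classes

### A. The Synthetic Model

We let the dimensions in the model of [1, Sec. IV.B] grow. There are $C$ sub-dictionaries $D_c\in\mathbb R^{M\times K}$, whose columns $d_{c,j}$ are independent and uniform on the unit sphere. By symmetry, the test signal may be taken from class 1:

$$x^\circ=\sum_{j\in S}\xi_jd_{1,j}+\sigma g_0,\qquad x=x^\circ/\|x^\circ\|.$$

Here $S$ is a uniform $s$-subset of $\{1,\dots,K\}$, the $\xi_j$ are standard normal, and $g_0\sim N(0,I_M)$. All of these are independent. We fix $\sigma\ge0$ and assume $K/M\to\kappa$ and $s/M\to\alpha$, with $0<\alpha\le\kappa<\infty$. Put

$$p=\frac\alpha\kappa,\qquad v=1+\frac1{\alpha+\sigma^2},\qquad \eta=\frac{\alpha}{\alpha+\sigma^2},\qquad \nu=(1-p)N(0,1)+pN(0,v).$$

Thus $\eta=\mathrm{SNR}/(1+\mathrm{SNR})$.

### B. Coding and Classification Approach

For a deterministic norm $\omega$ on $\mathbb R^K$, a *code* is any solution of

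$$V=\min\Big\{\sum_{c=1}^C\omega(a_c):\ \sum_{c=1}^CD_ca_c=x\Big\}.\tag{II.1}$$

The choice $\omega=\lambda\|\cdot\|_2+(1-\lambda)\|\cdot\|_1$ gives the HiLasso program analyzed in [1, Sec. III]. The label is assigned either to the largest block $\|a_c\|$ or, as in SRC, to the smallest residual $\|x-D_ca_c\|$.

### C. A Family of Group Penalties

**Definition 1:** *A profile is an even convex function $\varphi$ with $\varphi(0)=0$ and Lipschitz derivative, such that $\varphi(z)/z^2$ is nondecreasing on $(0,\infty)$ with limit 1. Put*

$$h=\kappa\,\mathbb E_\nu\varphi,\qquad F(q)=\frac1M\sum_{j=1}^K\varphi(\sqrt M q_j).$$

*We denote by $\omega_\varphi$ the norm whose dual unit ball is $\{F\le h\}$.*

For $\varphi_\theta(z)=(|z|-\theta)_+^2$ with $\theta\ge0$, the dual ball is the sum of a Euclidean ball and a cube. Therefore

$$\omega_{\varphi_\theta}(a)=\sqrt h\,\|a\|_2+\frac{\theta}{\sqrt M}\|a\|_1.\tag{II.2}$$

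This is HiLasso with $(1-\lambda)/\lambda=\theta/\sqrt{hM}$. As $\theta$ varies, $\theta/\sqrt h$ covers $[0,\infty)$. The case $\theta=0$ is the Group Lasso.

## III. Theoretical Analysis

In this section $C=\lceil e^{RM}\rceil$ for a fixed rate $R>0$.

**Definition 2:** *With $\mathrm{KL}$ denoting relative entropy, set*

$$R_{\max}=\kappa\,\mathrm{KL}(\nu\|\gamma),\qquad R(\varphi)=\kappa\sup_{\tau\ge0}\big\{\tau\,\mathbb E_\nu\varphi-\log\mathbb E_\gamma e^{\tau\varphi}\big\}.$$

### A. Performance Analysis

**Theorem 1:** *(Arbitrary Norms) If $R>R_{\max}$, then for every sequence of norms $\omega$, w.h.p. every code has $a_1=0$.*

**Theorem 2:** *(Exact Thresholds) Let $\omega=\omega_\varphi$ for a profile $\varphi$.*

*(a) If $R>R(\varphi)$, then w.h.p. every code has $a_1=0$.*

*(b) If $R<R(\varphi)$, there is $\delta>0$ such that w.h.p., uniformly over codes,*

$$\|a_1\|\ge\delta,\qquad\|x-D_1a_1\|\le1-\delta,\qquad\max_{c\ge2}\big(\|a_c\|+\|D_ca_c\|\big)=o(1).$$

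*In particular, both decision rules are correct.*

*(c) The profile $\varphi^*$ proportional to $\log\frac{d\nu}{d\gamma}(z)-\log\frac{d\nu}{d\gamma}(0)$ satisfies $R(\varphi^*)=R_{\max}$.*

We work with the dual of (II.1). Let $P_c=\{y:\omega_*(D_c^\top y)\le1\}$, so that $V=\max\{\langle x,y\rangle:y\in\bigcap_cP_c\}$. Every code and every $y$ satisfy

$$\sum_c\big[\omega(a_c)-\langle D_c^\top y,a_c\rangle\big]=V-\langle x,y\rangle.\tag{III.1}$$

The $c$-th term is at least $(1-\omega_*(D_c^\top y))\,\omega(a_c)$.

Let $y^-$ be the maximizer of $\langle x,\cdot\rangle$ on $\bigcap_{c\ge2}P_c$ of least Euclidean norm. If $y^-\in P_1$, it is optimal for the full dual. Hence (III.1) gives

$$\omega_*(D_1^\top y^-)<1\ \Longrightarrow\ a_1=0\text{ for every code}.\tag{III.2}$$

We use three standard facts [13], [14].

- **(S1)** For an atom $d$ and a fixed unit vector $e$, the variable $\sqrt M\langle d,e\rangle$ has density proportional to $(1-z^2/M)_+^{(M-3)/2}$ and is subgaussian with variance proxy 1. Also, $\mathbb P(1-\langle d,e\rangle^2\le\delta)\le\delta^{(M-1)/2}$.
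- **(S2)** For large $L$, $\mathbb P(\|D_c\|>L)\le e^{-(R+1)M}$. Thus $\max_c\|D_c\|\le L$ w.h.p.
- **(S3)** A 1-Lipschitz function of independent uniform unit vectors in $\mathbb R^n$, for the Euclidean product metric, deviates from its mean by $t$ with probability at most $2e^{-nt^2/L}$.

The proofs rest on two properties: *(i)* the correlations of $x$ with the correct class follow $\nu$; and *(ii)* a wrong class imitates them with a computable exponentially small probability.

**Lemma 1:** *(Correct Class) Let $\psi_M\to\psi$ be deterministic angles. Given $(D_1,x)$, let $w$ be a uniform unit vector in $x^\perp$, and put $u=x\cos\psi_M+w\sin\psi_M$. On a suitable probability space,*

$$\|\sqrt M D_1^\top u-\zeta^\circ\|=o(\sqrt M),$$

*where $\zeta^\circ$ has independent entries with law $\nu_\psi$. This is the law of $Z\cos\psi+Z'\sin\psi$ for independent $Z\sim\nu$ and $Z'\sim\gamma$.*

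**Proof:** Obtain $D_1$ by normalizing the columns of a standard Gaussian matrix $G$. Then $\|G\|=O(\sqrt M)$ and $\|\sqrt MD_1-G\|=o(\sqrt M)$. Obtain $w$ by projecting an independent uniform unit vector $\tilde w$ onto $x^\perp$ and normalizing. Put

$$\Gamma=[G,\ g_0],\qquad b=\big((\xi_j1_{j\in S}/\sqrt M)_{j\le K},\ \sigma\big),\qquad\tilde x=\Gamma b.$$

Then $\|b\|^2\to\alpha+\sigma^2$, $\|\tilde x\|=(1+o(1))\sqrt M\|b\|$ and $\|\tilde x-x^\circ\|=o(\sqrt M)$. Hence

$$\tilde u=\frac{\tilde x}{\|\tilde x\|}\cos\psi+\tilde w\sin\psi$$

is within $o(1)$ of $u$.

By Gaussian conditioning,

$$\Gamma=\tilde xb^\top/\|b\|^2+\Gamma'(I-bb^\top/\|b\|^2),$$

with $\Gamma'$ standard Gaussian and independent of $(\xi,S,\tilde x,\tilde w)$. So $g=\Gamma'^\top\tilde u/\|\tilde u\|$ is standard Gaussian and independent of $(\xi,S)$. Up to an $\ell_2$-error $o(\sqrt M)$, the entries of $G^\top\tilde u$ are therefore

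$$\frac{\xi_j1_{j\in S}\cos\psi}{\sqrt{\alpha+\sigma^2}}+g_j.$$

Finally, independently of $(\xi,g)$, couple $S$ to a set with independent Bernoulli$(p)$ memberships that differs from it in $o(M)$ places. This adds an error $o(\sqrt M)$. ∎

For a profile, write $Q_c(y)=F(D_c^\top y)$, so that $P_c=\{Q_c\le h\}$.

**Lemma 2:** *(Wrong Classes) For fixed $r,k>0$ and deterministic $y$ with $\|y\|=r$,*

$$-\frac1M\log\mathbb P(Q_c(y)>k)\to I(r,k):=\sup_{\tau\ge0}\big\{\tau k-\kappa\log\mathbb E_\gamma e^{\tau\varphi(rZ)}\big\}.$$

*The function $I$ is continuous. As $r$ increases, it decreases from $\infty$ to $0$, strictly while it is positive.*

**Proof:** The density in (S1) converges locally uniformly to the Gaussian density and is bounded by a constant multiple of it. Chernoff's bound and dominated convergence give the upper bound on the probability. For the lower bound, restrict all $K$ variables to $[-T,T]$. The joint density there is Gaussian up to a factor $e^{o(M)}$. Apply Cramér's theorem and let $T\to\infty$, as in the proof of [12, Thm. 2.2.3].

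For continuity, substitute $\tau=t/r^2$. The expectation is infinite for $t>1/2$. On $0\le t\le1/2$, the objective is jointly upper semicontinuous by Fatou's lemma, so $I$ is upper semicontinuous. The objective is continuous for $t<1/2$, and omitting $t=1/2$ leaves the supremum unchanged by monotone convergence. So $I$ is also lower semicontinuous.

For $\rho\ge1$ we have $\varphi(\rho z)\ge\rho^2\varphi(z)\ge0$, which gives $I(\rho r,k)\le I(r,k)/\rho^2$. Taking $t=1/4$ and using $\varphi(z)\le z^2$ shows $I\to\infty$ as $r\to0$. By Jensen's inequality, $I=0$ once $\kappa\mathbb E_\gamma\varphi(rZ)\ge k$. ∎

**Proof of Theorem 1:** Fix $\varepsilon>0$ with $R-2\varepsilon>R_{\max}$.

**Step 1: A new wrong class rarely excludes $y^-$.** This step is the support-constraint argument of Calafiore and Campi [10]. Add an independent sub-dictionary $D_0$, and let $\bar y$ be the least-norm maximizer for the $C$ classes $0,2,\dots,C$. The set

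$$\{y:\langle x,y\rangle>\langle x,\bar y\rangle\}\ \cup\ \{y:\langle x,y\rangle=\langle x,\bar y\rangle,\ \|y\|<\|\bar y\|\}$$

is convex and misses the intersection of their sets $P_c$. These all contain 0. By Helly's theorem, it therefore misses the intersection of at most $M$ of them. Removing any other class leaves $\bar y$ unchanged. Exchangeability gives $\mathbb P(y^-\notin P_0)\le M/C$.

Put $\pi(t)=\mathbb P(te\notin P_0)$ for a unit vector $e$. Then $\mathbb E\,\pi(\|y^-\|)\le M/C$, so w.h.p.

$$\pi(\|y^-\|)\le e^{-(R-\varepsilon)M}.$$

**Step 2: Reduction to Lemma 1.** The wrong classes are rotation invariant and independent of $(D_1,x)$. Hence

$$y^-=t\,(x\cos\psi+w\sin\psi),\tag{III.3}$$

where $w$ is as in Lemma 1 and $(t,\psi)$ is independent of $(D_1,x,w)$.

It thus suffices to treat deterministic sequences $(t_M,\psi_M)$ with $\pi(t_M)\le e^{-(R-\varepsilon)M}$. Passing to subsequences, assume $\psi_M\to\psi$. Let

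$$\zeta=\sqrt MD_1^\top u,\qquad U=\{z:t_M\,\omega_*(z)<\sqrt M\}.$$

By (III.2), we must show $\mathbb P(\zeta\notin U)\to0$. Let $f_0$ be the density of $\sqrt MD_0^\top e$. Since $\partial U$ has measure zero, $\int_{U^c}f_0\le e^{-(R-\varepsilon)M}$.

**Step 3: Smoothing.** Data processing gives $\mathrm{KL}(\nu_\psi\|\gamma)\le\mathrm{KL}(\nu\|\gamma)$. By continuity, we can fix $\delta>0$ such that $\nu'=\nu_\psi*N(0,\delta^2)$ satisfies $\kappa\,\mathrm{KL}(\nu'\|\gamma)<R-2\varepsilon$.

Let $g$ be an independent standard Gaussian vector. Since $U$ is convex, $\zeta\notin U$ forces one of $\zeta\pm\delta g$ out of $U$. Therefore

$$\mathbb P(\zeta\notin U)\le2\,\mathbb P(\zeta+\delta g\notin U).$$

Let $f$ be the density of $\zeta^\circ+\delta g$, and put $T=\{f\le e^{(R-2\varepsilon)M}f_0\}$. We claim that $z=\zeta+\delta g$ lies in $T$ w.h.p.

The function $\ell=\log(d\nu'/d\gamma)$ satisfies $|\ell'(t)|\le L|t|$. Lemma 1 and the law of large numbers give

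$$\sum_j\ell(z_j)=K\,\mathrm{KL}(\nu'\|\gamma)+o(M).$$

Lemma 1 also gives $\|z\|_\infty=o(\sqrt M)$ and $\|z\|^2=O(M)$. By (S1), $\log f_0(z)$ then differs from the standard Gaussian log-density by $O(1+\sum_jz_j^4/M)=o(M)$. This proves the claim.

**Step 4: Change of measure.** For $E=T\setminus U$, Step 2 gives $\mathbb P(\zeta^\circ+\delta g\in E)\le e^{-\varepsilon M}$. Conditionally on $(\zeta,\zeta^\circ)$, Cauchy–Schwarz applied to the Gaussian shift gives

$$\mathbb P_g(\zeta+\delta g\in E)\le e^{\|\zeta-\zeta^\circ\|^2/(2\delta^2)}\,\mathbb P_g(\zeta^\circ+\delta g\in E)^{1/2}.$$

The first factor is $e^{o(M)}$, so $\mathbb P(\zeta+\delta g\in E)\to0$. Together with Step 3, this proves the theorem. ∎

**Proof of Theorem 2:** Definition 1 implies $z^2/2-L\le\varphi(z)\le z^2$. Hence $\|a\|/L\le\omega(a)\le L\|a\|$. The gradient of $F$ is $L$-Lipschitz and vanishes at 0. By (S2), we may assume the same for every $Q_c$. Lipschitz continuity on bounded sets and convexity give, for small $\varepsilon>0$,

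$$F(q)\le h-\varepsilon\Rightarrow\omega_*(q)\le1-\varepsilon/L,\qquad F(q)\le h+\varepsilon\Rightarrow\omega_*(q)\le1+\varepsilon/h.\tag{III.4}$$

Define $r$ by $I(r,h)=R$. Since $I(1,h)=R(\varphi)$, we have $r<1$ in case (a) and $r>1$ in case (b). Lemma 1 gives

$$Q_1(rx)\to\kappa\,\mathbb E_\nu\varphi(rZ),\tag{III.5}$$

and this limit is below $h$ in case (a) and above $h$ in case (b).

**Step 1: The wrong classes act as a ball.** For each fixed small $\varepsilon>0$:

- **(B1)** If $y$ is independent of a collection of wrong classes and $\|y\|\le r-\varepsilon$, then $y$ lies in all their sets $P_c$, except with exponentially small probability.
- **(B2)** W.h.p., $\bigcap_{c\ge2}P_c\subset(r+\varepsilon)B$.

Statement (B1) is a union bound, because $I(r-\varepsilon,h)>R$.

For (B2), choose $k>h$ with $I(r+\varepsilon,k)<R$. A fixed point of norm $r+\varepsilon$ has $Q_c>k$ for some $c\ge2$, except with doubly exponentially small probability. So this holds on a net of any fixed mesh, which needs only $e^{O(M)}$ points. By Lipschitz continuity, no point of that sphere lies in $\bigcap_{c\ge2}P_c$. This intersection is convex and contains 0, so (B2) follows.

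**Step 2: Proof of (a).** Apply (B1) to $(r-\varepsilon)x$ and use (B2). We obtain $\langle x,y^-\rangle\ge r-o(1)$ and $\|y^-\|\le r+o(1)$, so $\|y^--rx\|=o(1)$. Now (III.5) gives $Q_1(y^-)<h$ w.h.p., and (III.2) applies.

**Step 3: A nearly optimal dual vector for (b).** Let $\hat y$ be the least-norm maximizer of $\langle x,\cdot\rangle$ on $P_1\cap rB$. Put $y=(1-\varepsilon_M)\hat y$, with deterministic $\varepsilon_M\to0$ sufficiently slowly. This nonzero vector depends only on $(D_1,x)$. By (B1) it is dual feasible w.h.p., and by (B2) we have $\langle x,y\rangle=V-o(1)$. Thus (III.1) gives

$$\Delta_c:=\omega(a_c)-\langle D_c^\top y,a_c\rangle\ge0,\qquad\sum_c\Delta_c=o(1).\tag{III.6}$$

Since $Q_1(y)\le h$, (III.5) implies $\|y-rx\|\ge1/L$. Also $\|y-rx\|^2\le2r(r-\langle x,y\rangle)$. Hence w.h.p.

$$V\le r-1/L.\tag{III.7}$$

**Step 4: The competing classes.** Let

$$\mathcal A=\{c\ge2:Q_c(y)>h-\varepsilon'_M\},$$

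with deterministic $\varepsilon'_M\to0$ sufficiently slowly. By (III.4) and (III.6),

$$\sum_{c\ge2,\ c\notin\mathcal A}\omega(a_c)=o(1).\tag{III.8}$$

Lemma 2 and $\|y\|\le r$ give $\mathbb E|\mathcal A|\le e^{o(M)}$. The same lemma shows that w.h.p. either $\mathcal A$ is empty or $\|y\|=r-o(1)$.

Let $\Pi$ be the projection onto $y^\perp$, and put

$$n_c=\nabla F(D_c^\top y),\qquad u_c=\Pi D_cn_c=\Pi\nabla Q_c(y).$$

For $c\in\mathcal A$, convexity gives $\langle n_c,D_c^\top y\rangle\ge Q_c(y)\ge h/2$. Hence $1/L\le\|n_c\|\le L$.

Condition on $D_1$, $x$ and all the vectors $D_c^\top y$. This fixes $\mathcal A$ and the $n_c$. The projected wrong atoms $\Pi d_{c,j}$ then have fixed lengths and independent uniform directions in $y^\perp$. By (S1), w.h.p. all these lengths exceed $1/L$.

The $u_c$, $c\in\mathcal A$, are thus conditionally independent and rotation invariant in $y^\perp$, with second moments at least $1/L$. Apply (S3) to their norms and (S1) to their inner products. A union bound over $e^{o(M)}$ events gives, uniformly over distinct $c,c'\in\mathcal A$,

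$$\frac1L\le\|u_c\|\le L,\qquad|\langle u_c,u_{c'}\rangle|+|\langle u_c,x\rangle|+|\langle u_c,\nabla Q_1(y)\rangle|=o(1).\tag{III.9}$$

**Step 5: Every wrong block is small.** Fix a small $t>0$. For $c\in\mathcal A$, (III.9) and smoothness give

$$\|y-tu_c\|\le r+Lt^2,\qquad Q_1(y-tu_c)\le h+Lt^2+o(1),\qquad Q_c(y-tu_c)\le h-t/L.$$

For a large constant $L_1$ independent of $t$, the vector $y_c=(1-L_1t^2)(y-tu_c)$ therefore satisfies

$$\|y_c\|\le r-t^2,\quad y_c\in P_1,\quad\omega_*(D_c^\top y_c)\le1-t/L,\quad\langle x,y_c\rangle\ge V-Lt^2-o(1).$$

Both $y_c$ and the event $c\in\mathcal A$ depend only on $(D_1,x,D_c)$. Consider the event that some $c\in\mathcal A$ has $\|y_c\|\le r-t^2$ and $y_c\notin P_{c'}$ for another wrong class $c'$. By (B1), its probability is at most $\mathbb E|\mathcal A|$ times an exponentially small factor. So w.h.p. all the $y_c$, $c\in\mathcal A$, are dual feasible.

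Using $y_c$ in (III.1) gives $(t/L)\,\omega(a_c)\le Lt^2+o(1)$. Since $t$ is arbitrary, this and (III.8) show

$$\max_{c\ge2}\omega(a_c)=o(1).\tag{III.10}$$

**Step 6: The correct residual is smaller.** For $c\in\mathcal A$, write $a_c=\beta_cn_c+a_c^\perp$ with $a_c^\perp\perp n_c$. Then $|\beta_c|\le L\omega(a_c)$.

For every unit vector $e\perp n_c$, smoothness and (III.4) give $\omega_*(D_c^\top y+te)\le1+Lt^2$. Take $e$ along $a_c^\perp$ and pair with $a_c$ to obtain

$$t\|a_c^\perp\|\le\Delta_c+Lt^2\omega(a_c).$$

Sum over $\mathcal A$, use (III.6) and $V\le r$, and let $t\to0$. This shows $\sum_{\mathcal A}\|a_c^\perp\|=o(1)$. With (III.8), it follows that

$$\Pi(x-D_1a_1)=\sum_{c\in\mathcal A}\beta_cu_c+o(1).$$

By (III.9) and (III.10), the squared norm of this sum is at most

$$L\max_c|\beta_c|\sum_c|\beta_c|+o(1)\Big(\sum_c|\beta_c|\Big)^2=o(1).$$

In the remaining direction, dual feasibility gives $|\langle y,x-D_1a_1\rangle|\le\sum_{c\ge2}\omega(a_c)\le V$.

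If $\mathcal A$ is empty, then $\|x-D_1a_1\|=o(1)$ by (III.8). Otherwise $\|y\|=r-o(1)$, and (III.7) yields

$$\|x-D_1a_1\|\le V/r+o(1)\le1-1/L.$$

In both cases $\|D_1a_1\|\ge1/L$, and hence $\|a_1\|\ge1/L$. Together with (III.10) and (S2), this proves (b).

**Step 7: Proof of (c).** Put $\tau_*=(1-1/v)/2$. Then

$$\ell(z):=\log\frac{d\nu}{d\gamma}(z)=\log\big(1-p+pv^{-1/2}e^{\tau_*z^2}\big)$$

is a convex increasing function of $z^2$, with bounded second derivative in $z$. So $\varphi^*=(\ell-\ell(0))/\tau_*$ is a profile. Taking $\tau=\tau_*$ in Definition 2 gives $R(\varphi^*)\ge R_{\max}$. Theorem 1 and part (b) give the reverse inequality. ∎

### B. Remark

Convexity of relative entropy gives

$$R_{\max}\le\alpha\,\mathrm{KL}(N(0,v)\|\gamma)=\tfrac12(\eta-\alpha\log v)<\tfrac\eta2.\tag{III.11}$$

No group norm therefore handles $e^{M/2}$ classes. This holds even when $\sigma=0$ and $\kappa<1/2$. The classes are then disjoint subspaces, and the nearest-subspace rule is almost surely correct for every finite $C$. The limit comes from the coding program itself. Its activation test (III.2) sees the correct class only through one vector of correlations.

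## IV. Comparison of Penalties

### A. HiLasso and Group Lasso

Write $R_\theta=R(\varphi_\theta)$ for the exact rate of the HiLasso penalty (II.2).

**Corollary 1:**

*(i) The Group Lasso has rate $R_0=\frac12\big(\eta-\kappa\log(1+\eta/\kappa)\big)$. If $\alpha=\kappa$, then $R_0=R_{\max}$.*

*(ii) If $\alpha<\kappa$, then $R_\theta>R_0$ for all sufficiently small $\theta>0$.*

*(iii) If $\alpha\to0$ with $\kappa$ and $\eta$ fixed, then $\sup_\theta R_\theta$ and $R_{\max}$ both tend to $\eta/2$.*

**Proof:** (i) Put $m=\mathbb E_\nu Z^2=1+\eta/\kappa$. The supremum in Definition 2 is attained at $\tau_0=(1-1/m)/2$ and equals $(m-1-\log m)/2$. If $p=1$, then $\varphi^*=\varphi_0$.

(ii) Keep $\tau=\tau_0$. Tilting $\gamma$ by $e^{\tau_0z^2}$ gives $N(0,m)$. The right derivative of the objective at $\theta=0$ is therefore

$$2\tau_0\big(\mathbb E_{N(0,m)}|Z|-\mathbb E_\nu|Z|\big)=2\tau_0\sqrt{2/\pi}\,\Big(\sqrt{1-p+pv}-(1-p)-p\sqrt v\Big).$$

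It is positive by strict concavity of the square root.

(iii) Take $\theta=\alpha^{-1/4}$. Since $\alpha v=\alpha+\eta$,

$$\kappa\,\mathbb E_\nu\varphi_\theta\ge\mathbb E_\gamma\big(\sqrt{\alpha+\eta}\,|Z|-\alpha^{1/4}\big)_+^2\to\eta.$$

For fixed $\tau<1/2$, dominated convergence gives $\mathbb E_\gamma e^{\tau\varphi_\theta}\to1$. Hence $\liminf R_\theta\ge\eta/2$, and (III.11) gives the upper bound. ∎

For $\sigma>0$ and a uniform label, Fano's inequality and the Gaussian channel capacity bound the rate of any reliable classifier by $-\frac12\log(1-\eta)$. Let $\alpha\to0$ and then $\eta\to0$. By (iii), the ratio of the tuned HiLasso rate to this bound tends to one. For the Group Lasso it tends to zero, because $R_0\le\eta^2/(4\kappa)$. The value $\eta/2$ also appears as a threshold for successive decoding of equal-power sparse superposition codes [15].

### B. Fixed Weights

In (II.2), the weight of the $\ell_1$ term is of order $M^{-1/2}$. A constant weight loses the exponential rate.

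**Proposition 1:** *Let $\omega=\lambda\|\cdot\|_2+(1-\lambda)\|\cdot\|_1$ with fixed $\lambda\in[0,1)$. If $C\ge M^\beta$ for a fixed $\beta>v/(1-\lambda)^2$, then w.h.p. every code has $a_1=0$.*

**Proof:** Choose $\beta'$ strictly between $v/(1-\lambda)^2$ and $\beta$. Note that $\|q\|_\infty\le\omega_*(q)\le\|q\|_\infty/(1-\lambda)$.

**Step 1:** We bound $\|y^-\|$ by a covering argument familiar from random linear programs [11]. By (S1), an atom has correlation at least $\sqrt{2\beta'\log M/M}+1/M$ with a fixed unit vector with probability $M^{-\beta'-o(1)}$. The probability that no wrong atom does so is at most $\exp(-M^{1+\beta-\beta'-o(1)})$. Take a union bound over a $1/M$-net with at most $(3M)^M$ points. Since $|\langle d,y^-\rangle|\le1$ for all wrong atoms, w.h.p.

$$\|y^-\|\le\sqrt{M/(2\beta'\log M)}.$$

**Step 2:** Condition on the angle in (III.3), and let $u=y^-/\|y^-\|$. With $\tilde w$ as in the proof of Lemma 1, put

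$$u'=\frac{x^\circ\cos\psi}{\sqrt{M(\alpha+\sigma^2)}}+\tilde w\sin\psi.$$

Let $u'_j$ be $u'$ with the term containing $d_{1,j}$ removed. It is independent of $(d_{1,j},\xi_j)$, and $\max_j\|u'_j\|=1+o(1)$. Moreover,

$$\sqrt M\langle d_{1,j},u'\rangle=\frac{\xi_j1_{j\in S}\cos\psi}{\sqrt{\alpha+\sigma^2}}+\sqrt M\langle d_{1,j},u'_j\rangle.$$

Given $(S,u'_j)$, this is subgaussian with variance proxy at most $v-1+\|u'_j\|^2$. A union bound gives

$$M\|D_1^\top u'\|_\infty^2\le(2v+o(1))\log M.$$

The difference $u-u'$ is a combination of $x^\circ/\sqrt M$ and $\tilde w$ with $o(1)$ coefficients. Using the cases $\psi=0$ and $\psi=\pi/2$, the same bound follows for $u$.

**Step 3:** Combining the two steps,

$$\omega_*(D_1^\top y^-)\le\frac{\sqrt{v/\beta'}}{1-\lambda}+o(1)<1$$

w.h.p., and (III.2) applies. ∎

## V. Conclusion

In the synthetic model of [1], coding with a sum of group norms has classification capacity exactly $\kappa\,\mathrm{KL}(\nu\|\gamma)$. The $\ell_1$-norm has rate zero, and the Group Lasso is optimal exactly when signals are dense within their class. Otherwise a suitably weighted HiLasso beats both, which gives an advantage for hierarchical coding that the support recovery condition of [1] does not show.

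These results are asymptotic. They concern the generating dictionary and norms chosen independently of it. It remains open how far learning the dictionary can raise the capacity.

## References

[1] Y. Suo, M. Dao, U. Srinivas, V. Monga, and T. D. Tran, "Structured dictionary learning for classification," arXiv:1406.1943, 2014.

[2] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma, "Robust face recognition via sparse representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2009.

[3] E. Elhamifar and R. Vidal, "Block-sparse recovery via convex optimization," *IEEE Trans. Signal Process.*, 2012.

[4] P. Sprechmann, I. Ramírez, G. Sapiro, and Y. C. Eldar, "C-HiLasso: A collaborative hierarchical sparse modeling framework," *IEEE Trans. Signal Process.*, 2011.

[5] D. P. Robinson, R. Vidal, and C. You, "Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis," arXiv:1912.13091.

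[6] C. Weaver and N. Saito, "The use of mutual coherence to prove $\ell^1/\ell^0$-equivalence in classification problems," arXiv:1901.02783.

[7] C. Shen, L. Chen, Y. Dong, and C. E. Priebe, "Sparse representation classification beyond $\ell_1$ minimization and the subspace assumption," arXiv:1502.01368.

[8] K. Schnass and P. Vandergheynst, "Classification via incoherent subspaces," arXiv:1005.1471.

[9] M. Nokleby, M. Rodrigues, and R. Calderbank, "Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers," arXiv:1404.5187.

[10] G. Calafiore and M. C. Campi, "Uncertain convex programs: Randomized solutions and confidence levels," *Math. Program.*, 2005.

[11] M. Bakhshi, J. Ostrowski, and K. Tikhomirov, "On the optimal objective value of random linear programs," arXiv:2401.17530.

[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

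[13] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[15] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, 2014.
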